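\documentclass{llncs}

\usepackage{amssymb,amsmath}

\def\Sum{{\sf SUM}}
\def\pos{{\sf PoS}}
\def\LL{{\cal L}}
\def\EE{{\mathbb{E}}}

\begin{document}

\title{Tight Bounds for Congestion Games with\\ Restricted Altruistic Social Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We study unweighted congestion games in which each player minimizes her own cost plus the costs of the others, weighted by coefficients in $[0,1]$. For linear latencies, Bil\`o \cite{B13} proved that the worst-case price of anarchy is $17/3$, even in load balancing games with a symmetric boolean social context. We characterize the worst-case pure price of anarchy of load balancing games for every family of positive non-decreasing latencies. If the family is closed under scaling, the same value holds for arbitrary strategy sets and coarse correlated equilibria. For polynomials of degree at most $d$ with non-negative coefficients, it has a closed form of order $((d+1)/\ln 2)^{d+1}$. For load balancing on identical linear resources, we show that the pure price of anarchy lies between $4.041$ and $4.042$, while that of coarse correlated equilibria is exactly $2+\sqrt5$. We also prove Bil\`o's conjecture that the worst-case price of stability for linear latencies and symmetric contexts is $2$, and we do so with load balancing games.
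\end{abstract}

\section{Introduction}

{\em Congestion games} \cite{R73} describe competition for shared resources. Each player picks a set of resources and pays the sum of their latencies, and the latency of a resource depends on how many players picked it. If every strategy consists of one resource, one speaks of a {\em load balancing game}. The loss caused by lack of coordination is measured by the {\em price of anarchy} \cite{KP99} and the {\em price of stability} \cite{ADKTWR04}, which divide the total cost of the worst and of the best equilibrium by the minimum total cost.

For selfish players these quantities are well understood. The price of anarchy is $5/2$ for linear latencies \cite{AAE05,CK05} and $(\Theta(d/\log d))^{d+1}$ for polynomials of degree $d$ \cite{ADGMS11}, and these bounds extend from pure Nash to coarse correlated equilibria \cite{R15}. For linear load balancing games, Caragiannis {\em et al.} \cite{CFKKM11} showed that the price of anarchy is still $5/2$, that it is about $2.012$ on identical resources, and that the price of stability is $4/3$. Bil\`o and Vinci \cite{BV22} showed that load balancing games are as inefficient as general ones for broad classes of latencies.

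\medskip
\noindent{\bf Motivations and Previous Related Works.}
In the model of Anagnostopoulos {\em et al.} \cite{ABKS15}, player $i$ gives weight $\gamma_{ij}$ to the cost of player $j$. The matrix $\Gamma=(\gamma_{ij})$ is a {\em restricted altruistic social context} if $\gamma_{ii}=1$ and $\gamma_{ij}\in[0,1]$. For linear latencies, they bounded the price of anarchy of coarse correlated equilibria by $7$, and by $2+\sqrt5\approx4.236$ for load balancing on identical resources. For symmetric boolean matrices, Bil\`o {\em et al.} \cite{BCFG13} had placed the pure price of anarchy in $[5,17/3]$.

Bil\`o \cite{B13} proved that the pure price of anarchy for linear latencies is exactly $17/3$, with a lower bound that uses load balancing games and symmetric boolean matrices. Rahn and Sch\"afer \cite{RS13} obtained the tight bound $17/3$ for coarse correlated equilibria too. Later, Bil\`o \cite{B14} showed that these two prices of anarchy coincide for a large class of generalized congestion games whose latencies range over linear combinations of basis functions. When the social context is a partition into cliques, the value for linear latencies is $4$ \cite{HSW19}.

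All the explicit bounds just listed for social contexts concern linear latencies. Even there, two problems posed in \cite{B13} have, to our knowledge, remained open. One is the price of anarchy of load balancing on identical resources. The other is the price of stability for symmetric $\Gamma$, which is shown in \cite{B13} to lie in $[1+1/\sqrt2,2]$ and is conjectured there to be $2$.

\medskip
\noindent{\bf Our Contribution.}
All our results concern unweighted games with restricted altruistic social context. Every lower bound uses a load balancing game and a symmetric boolean matrix.

Our main result (Theorem \ref{main}) extends the $17/3$ theorem to every family $\LL$ of positive non-decreasing latencies. We define a number $\rho(\LL)$ by an inequality that involves one resource at a time, and prove that it is the worst-case pure price of anarchy of load balancing games over $\LL$. No convexity or closure property is needed, so identical resources are covered. If $\LL$ is closed under scaling, $\rho(\LL)$ is also the exact value for arbitrary strategy sets and coarse correlated equilibria. For polynomials of degree at most $d$ with non-negative coefficients we compute it in closed form (Theorem \ref{poly}). The values for $d=1,2,3$ are $17/3$, $721/13$ and $178991/237$.

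For linear latencies and symmetric $\Gamma$, we prove that the worst-case price of stability is $2$ (Theorem \ref{stab}). Our instances have only one coarse correlated equilibrium, so correlation does not help.

For load balancing on identical linear resources, we evaluate the pure price of anarchy to within $0.001$: it lies in $[4.041,4.042]$ (Theorem \ref{idpure}). This improves the upper bound $2+\sqrt5$. For coarse correlated equilibria, in contrast, we prove that $2+\sqrt5$ is tight (Theorem \ref{idcce}). Thus the separation between the two concepts asked about in \cite{B13}, which \cite{RS13} excludes for general linear games, does occur on identical resources.

Our upper bounds follow the primal-dual method of \cite{B12}, with multipliers that depend on the equilibrium cost of a player. The estimate of a deviation by its marginal social cost, and with it the upper bound in Theorem \ref{main}(ii), is an instance of the reduction in \cite{RS13}. Layered load balancing instances come from \cite{CFKKM11} and were developed in \cite{B13,BV22}. Inequality (\ref{lin}) below also governs greedy online load balancing, so the constants of Theorem \ref{poly} arise in that setting as well \cite{CFKKM11,BV22}. To dispense with assumptions on $\LL$, we build a dual solution directly from the set of all layered instances.

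\section{Preliminaries}

A congestion game $\cal G$ has players $[n]=\{1,\dots,n\}$, a finite set $E$ of resources, and for each player a set of strategies, which are non-empty subsets of $E$. Each resource $e$ has a non-decreasing latency $\ell_e:\{1,2,\dots\}\to(0,\infty)$, and we put $\ell_e(0)=0$. The game is {\em over} a family $\LL$ if all its latencies belong to $\LL$. It is {\em linear} if $\ell_e(x)=\alpha_ex+\beta_e$ for $x\ge1$, with $\alpha_e,\beta_e\ge0$. In a load balancing game all strategies are singletons, and different players may have different strategy sets.

For a profile $S$, let $S(i)$ be the strategy of player $i$ and $S_e$ the number of users of $e$. Let $S_{-i}\diamond t$ be the profile that results when $i$ switches to $t$. The cost of $i$ and the social cost are
\[
c_i(S)=\sum_{e\in S(i)}\ell_e(S_e),\qquad \Sum(S)=\sum_{i}c_i(S)=\sum_eS_e\ell_e(S_e).
\]

Throughout, $\Gamma\in[0,1]^{n\times n}$ has unit diagonal. In the game $({\cal G},\Gamma)$, player $i$ minimizes $\widehat c_i(S)=\sum_j\gamma_{ij}c_j(S)$. When $\Gamma$ is symmetric and boolean, two distinct players with $\gamma_{ij}=1$ are called {\em friends}.

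A distribution over profiles is a {\em coarse correlated equilibrium} if $\EE[\widehat c_i(S)]\le\EE[\widehat c_i(S_{-i}\diamond t)]$ for every player $i$ and each of her strategies $t$. If it is concentrated on one profile, it is a {\em pure Nash equilibrium}. For either concept, the worst-case price of anarchy of a class of games is the supremum of $\EE[\Sum(S)]/\min_O\Sum(O)$ over all equilibria of all games in the class. The price of stability $\pos({\cal G},\Gamma)$ is the minimum of this ratio over the pure Nash equilibria of $({\cal G},\Gamma)$.

Let $X$ be the set of players other than $i$ who use $e$ in $S$, and let $x=|X|$. The {\em marginal cost} of $e$ for $i$ is
\[
m_i(e,S)=\ell_e(x+1)+\big(\ell_e(x+1)-\ell_e(x)\big)\sum_{j\in X}\gamma_{ij}.
\]
For $\ell_e(x)=\alpha x$ it equals $\alpha\big(1+\sum_{j\in X}(1+\gamma_{ij})\big)$. It does not depend on $S(i)$. Removing $i$ from the game and inserting her again gives
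\begin{equation}\label{dev}
\widehat c_i(S_{-i}\diamond t)-\widehat c_i(S)=\sum_{e\in t}m_i(e,S)-\sum_{e\in S(i)}m_i(e,S).
\end{equation}

Define $\delta_\ell(k)=(k+1)\ell(k+1)-k\ell(k)$ for $k\ge0$, and write $\delta_e$ for $\delta_{\ell_e}$. Then $\ell_e(x+1)\le m_i(e,S)\le\delta_e(x)$. The left inequality is tight if $i$ has no friend in $X$, and the right one is tight if all of $X$ are her friends. Hence, for any two profiles $S$ and $O$,
\begin{equation}\label{dev2}
\widehat c_i(S_{-i}\diamond O(i))-\widehat c_i(S)\le\sum_{e\in O(i)}\delta_e(S_e)-\sum_{e\in S(i)}\ell_e(S_e).
\end{equation}
Here a resource in $S(i)\cap O(i)$ contributes $0$ on the left and $\delta_e(S_e)-\ell_e(S_e)\ge0$ on the right. Summing over $i$, every coarse correlated equilibrium and every fixed profile $O$ satisfy
\begin{equation}\label{cce}
\EE\Big[\sum_e\big(O_e\delta_e(S_e)-S_e\ell_e(S_e)\big)\Big]\ge0.
\end{equation}

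\section{Inefficiency of Equilibria}\label{sec-bounds}

Let $\LL$ be a non-empty family of latencies. Let ${\cal V}$ be the set of all values $\ell(k+1)$ and $\delta_\ell(k)$ with $\ell\in\LL$ and $k\ge0$. A {\em $\theta$-certificate} for $\LL$ is a non-decreasing function $y:{\cal V}\to[0,\infty)$ such that
\begin{equation}\label{cert}
\theta\,o\,\ell(o)-k\ell(k)+k\,y(\ell(k))-o\,y(\delta_\ell(k))\ge0
\end{equation}
for all $\ell\in\LL$ and all integers $k,o\ge0$. The third term is read as $0$ when $k=0$. Let $\rho(\LL)$ be the infimum of the values $\theta$ that admit a certificate, with $\inf\emptyset=\infty$.

For a linear function $y(c)=\kappa c$, condition (\ref{cert}) reads
\begin{equation}\label{lin}
\theta\,o\,\ell(o)-k\ell(k)\ge\kappa\big(o\,\delta_\ell(k)-k\ell(k)\big).
\end{equation}
We say that $\LL$ is {\em closed under scaling} if $a\ell\in\LL$ whenever $\ell\in\LL$ and $a>0$.

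\begin{theorem}\label{main}
Let $\LL$ be any non-empty family of positive non-decreasing latencies, and consider games over $\LL$ with restricted altruistic social context.
\begin{enumerate}
\item[(i)] The worst-case pure price of anarchy of load balancing games is $\rho(\LL)$. This remains true if each player has two strategies and $\Gamma$ is symmetric and boolean.
\item[(ii)] If $\LL$ is closed under scaling, then $\rho(\LL)$ is also the worst-case price of anarchy of general congestion games, for both pure Nash and coarse correlated equilibria. In this case it is the infimum of the values $\theta$ for which some $\kappa\ge0$ satisfies (\ref{lin}) for all $\ell,k,o$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Upper bound in (i).} Let $y$ be a $\theta$-certificate, $K$ a pure Nash equilibrium of a load balancing game, and $O$ any profile. If a player uses $e$ in $K$ and $f$ in $O$, then (\ref{dev2}) gives $\ell_e(K_e)\le\delta_f(K_f)$. Applying $y$ and summing over the players, we get
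\[
\sum_eK_e\,y(\ell_e(K_e))\le\sum_eO_e\,y(\delta_e(K_e)).
\]
Summing (\ref{cert}) over the resources with $(k,o)=(K_e,O_e)$ now yields $\Sum(K)\le\theta\,\Sum(O)$.

\smallskip
{\em Lower bound in (i).} Let $\theta$ be the worst-case pure price of anarchy of load balancing games over $\LL$ with two strategies per player and symmetric boolean $\Gamma$. We have just shown that $\theta\le\rho(\LL)$. If $\theta=\infty$, both parts of the theorem follow. So assume $\theta<\infty$. We construct a $\theta$-certificate.

A {\em chain} is a sequence $C=(\ell_j,k_j,o_j)_{j=0}^h$, with $h\ge0$, $\ell_j\in\LL$ and non-negative integers $k_j,o_j$, such that $k_0=0$, $o_0\ge1$, and
\[
k_j\ge1,\qquad o_{j-1}\ge1,\qquad\ell_j(k_j)\le\delta_{\ell_{j-1}}(k_{j-1})\qquad(1\le j\le h).
\]
It is {\em closed} if $o_h=0$ and {\em open} otherwise. Put $r_0=1$, $r_j=r_{j-1}o_{j-1}/k_j$, and
\[
b(C)=\sum_{j=0}^hr_j\big(\theta\,o_j\ell_j(o_j)-k_j\ell_j(k_j)\big).
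\]

We claim that $b(C)\ge0$ for every closed chain. Choose an integer $t\ge2$ such that all $tr_j$ are integers. Level $j$ consists of $tr_j$ resources with latency $\ell_j$. For $1\le j\le h$, layer $j$ consists of $tr_jk_j=tr_{j-1}o_{j-1}$ players. Each of them chooses between an {\em upper} resource in level $j$ and a {\em lower} resource in level $j-1$. We assign these so that each resource of level $j$ is upper for $k_j$ players and lower for $o_j$ players. Two players are friends exactly when their layers are consecutive.

Let $K$ and $O$ be the profiles in which everybody uses her upper and her lower resource, respectively. In $K$, a player of layer $j$ shares her resource with no friend, so its marginal cost is $\ell_j(k_j)$. Her lower resource is used by $k_{j-1}$ players, all of them her friends, so its marginal cost is $\delta_{\ell_{j-1}}(k_{j-1})$. By (\ref{dev}), $K$ is a pure Nash equilibrium. Therefore $t\,b(C)=\theta\,\Sum(O)-\Sum(K)\ge0$, as claimed.

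For an open chain $C$, define its {\em price} $\pi(C)=\delta_{\ell_h}(k_h)$ and its {\em value} $v(C)=b(C)/(r_ho_h)$. Set
\[
y(c)=\inf\{v(C):\ C\text{ is an open chain and }\pi(C)\ge c\}\qquad(c\in{\cal V}).
\]
This function is non-decreasing. The set on the right is non-empty, since the chain $(\ell,j,1)_{j=0}^k$ has price $\delta_\ell(k)\ge\ell(k+1)$.

Suppose that $k\ge1$ and that $C$ is open with $\pi(C)\ge\ell(k)$. Appending $(\ell,k,o)$ gives a chain $C'$ with $r_{h+1}=r_ho_h/k$ and
\begin{equation}\label{append}
b(C')/r_{h+1}=k\,v(C)+\theta\,o\,\ell(o)-k\ell(k).
\end{equation}
If $o=0$, then $C'$ is closed and (\ref{append}) is non-negative. Every open chain can be closed by appending $(\ell_h,1,0)$, so all values are positive and $0\le y<\infty$. If $o\ge1$, then $C'$ is open with price $\delta_\ell(k)$, so (\ref{append}) equals $o\,v(C')\ge o\,y(\delta_\ell(k))$. In both cases, taking the infimum over $C$ gives (\ref{cert}).

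For $k=0$ and $o\ge1$, the one-term chain $(\ell,0,o)$ has price $\delta_\ell(0)$ and value $\theta\ell(o)$, which again gives (\ref{cert}). The case $k=o=0$ is trivial. So $y$ is a $\theta$-certificate, and $\theta=\rho(\LL)$.

\smallskip
{\em Part (ii).} Now ${\cal V}=(0,\infty)$. Multiplying all latencies by $a>0$ is a bijection on open chains which multiplies prices and values by $a$. Hence $y(c)=\kappa c$ with $\kappa=y(1)\ge0$, and (\ref{lin}) holds with $\theta=\rho(\LL)$. This proves the last assertion. Sum (\ref{lin}) over the resources with $(k,o)=(S_e,O_e)$, take expectations and use (\ref{cce}). We get $\EE[\Sum(S)]\le\rho(\LL)\,\Sum(O)$ for every coarse correlated equilibrium of every game over $\LL$. Part (i) supplies the matching lower bound.\qed
\end{proof}

Let ${\cal P}_d$ be the family of non-zero polynomials of degree at most $d$ with non-negative coefficients. It is closed under scaling, so both parts of Theorem \ref{main} apply. The proofs omitted from here on are given in the Appendix.

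\begin{theorem}\label{poly}
Let $d\ge1$ be an integer and $q=\lfloor1/(2^{1/(d+1)}-1)\rfloor$. Then
\[
\rho({\cal P}_d)=\frac{(q+1)^{2d+2}-q^{d+1}(q+2)^{d+1}}{3(q+1)^{d+1}-2q^{d+1}-(q+2)^{d+1}}=\Theta\left(\Big(\frac{d+1}{\ln2}\Big)^{d+1}\right).
\]
\end{theorem}

For $d=1$ we have $q=2$ and recover the value $17/3$ of \cite{B13,RS13}. For large $d$, the social context raises the selfish price of anarchy \cite{ADGMS11} by a factor $(\Theta(\log d))^{d+1}$.

We next consider the price of stability of linear games with symmetric $\Gamma$. It is proved in \cite{B13} that
\[
\Phi(S)=\sum_e\Big(\alpha_e\Big(\frac{S_e(S_e+1)}2+\sum_{i<j:\,e\in S(i)\cap S(j)}\gamma_{ij}\Big)+\beta_eS_e\Big)
\]
is an exact potential for such games. Since $\Sum/2\le\Phi\le\Sum$, a minimizer of $\Phi$ is a pure Nash equilibrium that costs at most twice the optimum. We show that this factor cannot be lowered.

\begin{theorem}\label{stab}
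For every $\epsilon>0$, there are a linear load balancing game $\cal G$ and a symmetric boolean context $\Gamma$ with $\pos({\cal G},\Gamma)\ge2-\epsilon$. Moreover, $({\cal G},\Gamma)$ has exactly one coarse correlated equilibrium. Hence the worst-case price of stability of linear congestion games with symmetric restricted altruistic social context is $2$.
\end{theorem}

In the construction, players who share a resource in the equilibrium are not friends, while players who share a resource in the cheap profile are. Between these two groups of users of a resource, friendships have density $\sqrt2-1$. At this density the quadratic terms in the sum of the deviation gains form a perfect square, which rules out all other equilibria.

\section{Results for Identical Resources}\label{sec-identical}

In this section all strategies are singletons and all resources have latency $\ell(x)=x$. The worst-case bounds are the same if any common linear latency $\alpha x+\beta$ is allowed. Indeed, the case $\alpha=0$ is trivial. For $\alpha>0$ the equilibria do not change, and each social cost is multiplied by $\alpha$ and increased by $\beta n$, which cannot raise the price of anarchy.

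By Theorem \ref{main}(i), the worst-case pure price of anarchy is the infimum of the values $\theta$ for which a non-negative non-decreasing function $y$ on the positive integers satisfies
\begin{equation}\label{id}
\theta o^2-o\,y(2k+1)+k\,(y(k)-k)\ge0\qquad\text{for all integers }k,o\ge0.
\end{equation}
We have no closed form for this constant, but we determine it to within $0.001$.

\begin{theorem}\label{idpure}
The worst-case pure price of anarchy of load balancing games with identical linear resources and restricted altruistic social context lies in $[4.041,4.042]$. The lower bound holds for symmetric boolean contexts.
\end{theorem}

\begin{proof}
{\em Upper bound.} Let $\theta=4.042$ and $a=1.815$. Put
\[
y(1)=4.042,\qquad y(3)=7.084,\qquad y(7)=14.21.
\]
Put $y(k)=ak+2$ for all other $k\le14$, and $y(k)=ak+1.56$ for $k\ge15$. This function is increasing.

Suppose that $y(k)=ak+b$ and $y(2k+1)\le a(2k+1)+b$. Then (\ref{id}) holds for all $o$ provided that $(2ak+a+b)^2\le4\theta((a-1)k^2+bk)$. Since $\theta(a-1)=3.29423>3.294225=a^2$, it suffices that
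\[
4\big(\theta b-a(a+b)\big)k\ge(a+b)^2.
\]
For $b=2$ this reads $4.6391k\ge14.554225$, which holds for $k\ge4$. For $b=1.56$ it reads $0.71958k\ge11.390625$, which holds for $k\ge16$.

Only $k\in\{0,1,2,3,7,15\}$ remain. The left side of (\ref{id}) is a convex quadratic in $o$, so it is enough to evaluate it at the two integers around its minimizer.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
\ $k$\ &\ $y(2k+1)$\ &\ $k(y(k)-k)$\ &$o$&\ left side of (\ref{id})\ \\\hline\hline
0&4.042&0&\ 0, 1\ &0,\ 0\\
1&7.084&3.042&0, 1&3.042,\ 0\\
2&11.075&7.26&1, 2&0.227,\ 1.278\\
3&14.21&12.252&1, 2&2.084,\ 0\\
7&28.785&50.47&3, 4&0.493,\ 0.002\\
15&57.825&206.775&7, 8&0.058,\ 2.863\\\hline
\end{tabular}
\end{center}

{\em Lower bound.} A certificate stays valid when $\theta$ grows, so it suffices to show that (\ref{id}) has no solution for $\theta=4.041$. Suppose that $y$ is one, and let $p_j=y(2^j-1)-(2^j-1)$. Taking $o=0$ gives $p_j\ge0$, and taking $(k,o)=(0,1)$ gives $p_1\le3.041$. With $m=2^j$ and $k=m-1$, we get
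\begin{equation}\label{rec}
p_{j+1}\le\theta o+(m-1)p_j/o-(2m-1)\qquad(o\ge1).
\end{equation}
Using $o=1,2,4,7,14,29$ for $j=1,\dots,6$ gives, in turn,
\begin{gather*}
p_2\le4.082,\qquad p_3\le7.205,\qquad p_4\le13.77275,\\
p_5\le26.8001,\qquad p_6\le52.918,\qquad p_7\le105.149.
\end{gather*}

Let $A=0.8164$, $B=0.66$ and $\xi_j=A2^j+B-p_j$, so that $\xi_7>0.01$. For $j\ge7$, apply (\ref{rec}) with the integer $o=\lambda m$, where $\lambda=29/64$:
\[
p_{j+1}\le\Big(\theta\lambda-2+\frac A\lambda\Big)m+1+\frac{B-A}\lambda-\frac{1-1/m}\lambda\,\xi_j.
\]
Here $\theta\lambda-2+A/\lambda<1.63279<2A$ and $1+(B-A)/\lambda<0.655<B$. Also $(1-1/m)/\lambda\ge127/58$. By induction, $\xi_{j+1}\ge\frac{127}{58}\xi_j>0$ for all $j\ge7$. As $127/58>2$, the number $p_j=A2^j+B-\xi_j$ is eventually negative, a contradiction.\qed
\end{proof}

Identical resources do not form a family closed under scaling, so neither Theorem \ref{main}(ii) nor the result of \cite{B14} extends this bound to coarse correlated equilibria. In fact, the extension is false.

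\begin{theorem}\label{idcce}
The worst-case price of anarchy of coarse correlated equilibria in load balancing games with identical linear resources and restricted altruistic social context is $2+\sqrt5$. The lower bound holds for symmetric boolean contexts.
\end{theorem}

The upper bound is due to Anagnostopoulos {\em et al.} \cite{ABKS15}. Our contribution is the lower bound.

\section{Conclusions}

For restricted altruistic social contexts, the value $17/3$ is one case of a characterization that covers load balancing games over any family of positive non-decreasing latencies, and all congestion games over families closed under scaling. For linear latencies and symmetric contexts, the worst-case price of stability is $2$.

For load balancing on identical linear resources, pure Nash and coarse correlated equilibria have different prices of anarchy. We do not know where mixed Nash and correlated equilibria fall between the two values. Nor do we know whether the constant of Theorem \ref{idpure} has a closed form.

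\section{Appendix}

\subsection{Omitted Material from Section \ref{sec-bounds}}

\noindent{\bf Proof of Theorem \ref{poly}.}
Put $D=d+1$, $\psi=1/(2^{1/D}-1)$, and
\[
A=q^D,\qquad B=(q+1)^D,\qquad C=(q+2)^D.
\]
For $x\ge0$ we have $(x+1)^D\ge2x^D$ exactly when $x\le\psi$. Hence $B-2A\ge0$ and $2B-C>0$. Also $q\ge D$, because $(1+1/D)^D\ge2$. Define
\[
\theta=\frac{B^2-AC}{3B-2A-C},\qquad\kappa=\frac{B-A}{3B-2A-C}.
\]
The denominator equals $(B-2A)+(2B-C)>0$, and $\kappa>1$ because $A+C>2B$. We use Theorem \ref{main}(ii) to show that $\rho({\cal P}_d)=\theta$.

Suppose that $(\theta',\kappa')$ satisfies (\ref{lin}). Taking $\ell(x)=x^d$, $o=1$ and $k\in\{q,q+1\}$ gives
\[
\theta'\ge A+\kappa'(B-2A),\qquad\theta'\ge B-\kappa'(2B-C).
\]
Averaging with weights proportional to $2B-C$ and $B-2A$ yields $\theta'\ge\theta$. It also shows that $\theta$ is a convex combination of $A$ and $B$. For $(\theta,\kappa)$, both inequalities are equalities.

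We now verify (\ref{lin}) for $(\theta,\kappa)$. It is linear in $\ell$, so we may take $\ell$ to be the monomial of degree $t-1$, where $1\le t\le D$. For $o=0$ it follows from $\kappa>1$. For $o\ge1$, put $x=k/o$ and divide by $o^t$. The claim becomes
\[
G_t(x,o):=\kappa\,o\big((x+1/o)^t-x^t\big)-(\kappa-1)x^t\le\theta.
\]

{\em Case $t=D$.} Let $g(x)=G_D(x,1)=\kappa(x+1)^D-(2\kappa-1)x^D$. For $x>0$, the derivative $g'(x)$ has the sign of the decreasing function $\kappa(1+1/x)^{D-1}-(2\kappa-1)$. Since $g(q)=g(q+1)=\theta$, we have $g(x)\le\theta$ for all $x\ge0$ outside $(q,q+1)$. By convexity, $G_D(x,o)$ is non-increasing in $o$ for fixed $x$. So only $x\in(q,q+1)$ remains. There $o\ge2$, and it suffices to bound $G_D(x,2)$.

On $[q,q+1]$ we have $-g''\le\kappa D(D-1)(q+1)^{D-2}$. The error bound for linear interpolation gives
\[
g(x)\le\theta+\tfrac18\kappa D(D-1)(q+1)^{D-2}.
\]
On the other hand,
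\[
g(x)-G_D(x,2)=\kappa\big((x+1)^D-2(x+\tfrac12)^D+x^D\big)\ge\tfrac14\kappa D(D-1)q^{D-2}.
\]
It is therefore enough that $(1+1/q)^{D-2}\le2$. By Bernoulli's inequality and $q\ge D$,
\[
\Big(1+\frac1q\Big)^{D-2}\le\Big(1+\frac1{q+1}\Big)^{(D-2)(q+1)/q}\le\Big(1+\frac1{q+1}\Big)^D=\frac CB<2.
\]

{\em Case $t<D$.} If $k\ge o$, then $x\ge1$ and
\[
G_t(x,o)=x^t\Big(\kappa\,o\big((1+1/k)^t-1\big)-(\kappa-1)\Big).
\]
Both factors are non-decreasing in $t$. So either $G_t(x,o)\le0$ or $G_t(x,o)\le G_D(x,o)\le\theta$. If $k<o$, then $x+1/o\le1$, and the mean value theorem gives
\[
G_t(x,o)\le\kappa t\le\kappa(2^D-2)+1=g(1)\le\theta.
\]

Finally, $\theta$ and $\psi^D$ both lie in $[A,B]$, and $B/A\le(1+1/D)^D<3$. Since $\psi=D/\ln2+O(1)$, we get $\theta=\Theta((D/\ln2)^D)$.\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{stab}.}
Fix an integer $h\ge2$ and a rational $\mu>0$ such that $\lambda=\mu^2$ lies in $(1/\sqrt2,1)$. Choose $\eta>0$ with
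\begin{equation}\label{eta}
\lambda(\sqrt2-4\eta)>1+3\eta.
\end{equation}
Let $t$ be a large integer such that $r_j=t\mu^j$ is an integer of size at least $1/\eta$ for $0\le j\le h$.

\smallskip
{\em The game.} For $1\le j\le h$, level $j$ has $r_j$ resources with latency $\alpha_jx$, where $\alpha_j=\lambda^{-j}/r_{j-1}$. Each player chooses between an upper and a lower resource.
\begin{itemize}
\item For $2\le j\le h$, layer $j$ has one player for each pair $(e,f)$ with $e$ in level $j$ and $f$ in level $j-1$. Her upper resource is $e$ and her lower resource is $f$.
\item For each $e$ in level $1$, layer $1$ has $r_0$ players with upper resource $e$. Each of them has a private lower resource with latency $\sqrt2\,x$.
\end{itemize}
For $e$ in level $j$, let $U_e$ and $V_e$ be the sets of players for whom $e$ is upper and lower, respectively. Writing $u=|U_e|=r_{j-1}$, we have $|V_e|=r_{j+1}=\lambda u$ if $j<h$, and $V_e=\emptyset$ if $j=h$.

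\smallskip
{\em The social context.} Two players have at most one available resource in common, so we may define friendships separately at each resource $e$. No two players of $U_e$ are friends. Any two players of $V_e$ are friends. Each pair in $V_e\times U_e$ is made a pair of friends independently with probability $\sqrt2-1$. There are no other friendships.

Let $w(X,Y)=\sum_{i\in X,\,i'\in Y}(1+\gamma_{ii'})$. We require that, for every non-private resource $e$, all $X\subseteq V_e$ and all $Y\subseteq U_e$,
\begin{equation}\label{rand}
\begin{split}
w(X,U_e)&\ge(\sqrt2-\eta)\,u\,|X|,\\
w(X,Y)&\le\sqrt2\,|X||Y|+\eta u\,(|X|+|Y|).
\end{split}
\end{equation}
By Hoeffding's inequality \cite{H63}, a sum of $N$ independent $\{0,1\}$ variables deviates from its mean by at least $s$ in a given direction with probability at most $\exp(-2s^2/N)$. The first condition need only be checked for singletons $X$, and each of them fails with probability at most $\exp(-2\eta^2u)$. The second is trivial if $X$ or $Y$ is empty. Otherwise it fails with probability at most $\exp(-8\eta^2u^2)$, since $(|X|+|Y|)^2\ge4|X||Y|$. Thus (\ref{rand}) fails at $e$ with probability at most
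\[
u\exp(-2\eta^2u)+4^u\exp(-8\eta^2u^2).
\]
There are at most $ht$ non-private resources, and $t\mu^h\le u\le t$. So for large $t$ some symmetric boolean matrix satisfies (\ref{rand}) everywhere. Fix such a matrix $\Gamma$.

\smallskip
{\em Uniqueness.} Let $K$ be the profile in which all players use their upper resources. Take any profile $S\ne K$, and let $Z\ne\emptyset$ be the set of players on their lower resources. We show that
\begin{equation}\label{gain}
T(S):=\sum_{i\in[n]}\big(\widehat c_i(S)-\widehat c_i(S_{-i}\diamond K(i))\big)>0.
\end{equation}
By (\ref{dev}), $T(S)$ is the sum over $i\in Z$ of the marginal cost of her lower resource minus that of her upper resource. We group these terms by resource.

For $e$ in level $j$, let $X=Z\cap V_e$, $Y=Z\cap U_e$, $a=|X|$ and $b=|Y|$. The users of $e$ in $S$ are $X\cup(U_e\setminus Y)$. Hence
\begin{align*}
m_i(e,S)&=\alpha_j\big(2a-1+w(\{i\},U_e\setminus Y)\big)&&(i\in X),\\
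m_i(e,S)&=\alpha_j\big(1+u-b+w(X,\{i\})\big)&&(i\in Y).
\end{align*}
By (\ref{rand}) and $\eta u\ge1$, the contribution $T_e$ of $e$ satisfies
\begin{align*}
T_e/\alpha_j&=a(2a-1)+w(X,U_e)-2w(X,Y)-b(1+u-b)\\
&\ge(\sqrt2\,a-b)^2+a\big((\sqrt2-3\eta)u-1\big)-b\big((1+2\eta)u+1\big)\\
&\ge u\big((\sqrt2-4\eta)a-(1+3\eta)b\big).
\end{align*}
That is, $T_e\ge\lambda^{-j}\big((\sqrt2-4\eta)a-(1+3\eta)b\big)$. An occupied private resource contributes $\sqrt2\ge\sqrt2-4\eta$. Now regroup these lower bounds by player. Each player of $Z$ in layer $j$ accounts for
\[
\lambda^{-(j-1)}(\sqrt2-4\eta)-\lambda^{-j}(1+3\eta),
\]
which is positive by (\ref{eta}). This proves (\ref{gain}).

Every coarse correlated equilibrium has $\EE[T(S)]\le0$, and $T(K)=0$. So it is concentrated on $K$. A pure Nash equilibrium exists because $\Phi$ is a potential. Hence $K$ is the only equilibrium of either kind.

\smallskip
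{\em Costs.} In $K$, level $j$ costs $r_j\alpha_jr_{j-1}^2=t^2/\mu=:W$. Let $O$ be the profile in which all players use their lower resources. In $O$, each level $j<h$ costs $\lambda^2W$, level $h$ is unused, and the private resources cost $\sqrt2\,r_0r_1=\sqrt2\,\lambda W$ in total. Therefore
\[
\pos({\cal G},\Gamma)\ge\frac{h}{\sqrt2\,\lambda+(h-1)\lambda^2}.
\]
This exceeds $2-\epsilon$ when $\lambda$ is close to $1/\sqrt2$ and $h$ is large.\qed

\subsection{Omitted Material from Section \ref{sec-identical}}

\noindent{\bf Proof of Theorem \ref{idcce}.}
{\em Upper bound.} For completeness we prove the bound of \cite{ABKS15}. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^3=2+\sqrt5$. Expanding and using $\varphi^2=\varphi+1$ gives
\[
\varphi^3o^2-k^2-\varphi\big(o(2k+1)-k^2\big)+2(k-o)=\frac{(k-\varphi^2o+\varphi)^2}{\varphi}+\varphi(o-1).
\]
This is non-negative for $o\ge1$. For $o=0$ it equals $k^2/\varphi+2k\ge0$. Sum over the resources with $(k,o)=(S_e,O_e)$ and take expectations. Since $\sum_eS_e=\sum_eO_e=n$, inequality (\ref{cce}) gives $\EE[\Sum(S)]\le\varphi^3\,\Sum(O)$.

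\smallskip
{\em The game.} Fix a rational $\nu\in(0,1/2)$ and integers $h\ge2$ and $R\ge4$. Put $p_0=2/R$, $p_j=1/R$ for $1\le j<h$, and $p_h=0$. Given $N_0$, define $r_0=(1-p_0)N_0$, and define $r_j$ and $N_j$ for $1\le j\le h$ by
\begin{equation}\label{sizes}
(1-\nu)\,r_jR^j=p_{j-1}N_{j-1},\qquad(1-p_j)N_j=\nu\,r_jR^j.
\end{equation}
All these numbers are rational multiples of $N_0$. Choose $N_0>0$ so that all $r_j$, $N_j$ and $p_jN_j$ are integers.

There are $M$ teams, indexed by $\mathbb Z_M$, where $M$ is chosen below. Each team has $N_j$ players of class $j$, for $0\le j\le h$. Two players are friends exactly when they belong to different teams. Level $j$ consists of $M$ blocks of $r_j$ resources, also indexed by $\mathbb Z_M$. A player of class $j$ may use any resource of level $j$ and, if $j<h$, any resource of level $j+1$.

\smallskip
{\em The equilibrium.} Draw $s\in\mathbb Z_M$ uniformly, and give block $\tau+s$ of every level to team $\tau$. Independently, in each team and each class $j$, send a uniformly random set of $p_jN_j$ players to level $j+1$ and the others to level $j$. By (\ref{sizes}) and the choice of $r_0$, each team sends exactly $r_jR^j$ players to level $j$. Place $R^j$ of them on each resource of the team's block.

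A player never shares her resource with a friend. So the expected marginal cost of the resource used by a player of class $j$ is
\[
(1-p_j)R^j+p_jR^{j+1}<2R^j+1.
\]
Indeed, the left side is $3-2/R$ for $j=0$, and it is less than $2R^j$ for $j\ge1$.

Now fix any resource in her strategy set. With probability $1-1/M$ it is assigned to another team. It then carries at least $R^j$ players, all of them her friends. Its expected marginal cost is therefore at least $(1-1/M)(2R^j+1)$. By (\ref{dev}), the distribution is a coarse correlated equilibrium once $M$ is large enough in terms of $h$ and $R$.

\smallskip
{\em Costs.} We count costs per team, so they do not depend on $M$. In every realization, level $j$ costs $W_j=r_jR^{2j}$. From (\ref{sizes}),
\[
W_0=(1-p_0)N_0,\qquad W_1=\frac{2N_0}{1-\nu},\qquad W_{j+1}=\frac{\nu\,W_j}{(1-\nu)(1-1/R)}\quad(1\le j<h).
\]
Let $O$ be a profile that spreads the class-$j$ players of team $\tau$ as evenly as possible over block $\tau$ of level $j$. Since $r_0\le N_0\le2r_0$, level $0$ costs
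\[
r_0+3(N_0-r_0)=(1+2p_0)N_0.
\]
For $j\ge1$ the average congestion is $N_j/r_j=\nu R^j/(1-p_j)$. So level $j$ costs at most $r_j(N_j/r_j+1)^2$, which is $(\nu^2+o(1))W_j$ as $R\to\infty$.

Letting $R\to\infty$, the worst-case price of anarchy is at least
\[
\frac{1+\omega_h}{1+\nu^2\omega_h},\qquad\text{where}\quad\omega_h=\frac2{1-\nu}\sum_{j=0}^{h-1}\Big(\frac\nu{1-\nu}\Big)^j.
\]
As $h\to\infty$, we have $\omega_h\to2/(1-2\nu)$, and the bound tends to
\[
\frac{3-2\nu}{1-2\nu+2\nu^2}.
\]
As $\nu$ tends to $(3-\sqrt5)/2$ through rationals, this tends to $\sqrt5/(5-2\sqrt5)=2+\sqrt5$.\qed

\end{document}
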